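# Attainable Learning Rates for Bounded Error Functions, and the Price of Viewing Models as Probabilistic

Claude

*Autonomous unpublished manuscript*

**Abstract**

Grünwald's 'entropification' turns a model class and an error function into a class of distributions, so that MDL and Bayesian methods apply even if all models are wrong. The goal is to approach the best model quickly under every data-generating distribution, with a constant that may depend on that distribution. We determine when this is possible, for bounded error functions, subexponential rates and learners that output members of the class.

For every sample space and model class, a rate is attainable if and only if the distributions split into countably many families on each of which it is attainable uniformly. For compact classes and closed dominated families, we turn this into an exact condition on the generalized entropy. In that setting, whenever any learner attains a rate, a Bayes learner with one fixed prior on *distributions* attains it up to a factor $\ln^2 n$ along the sample sizes $n=2^j$. Priors and codes on *models* do not suffice. For each $\epsilon>0$ there is a one-parameter class on which rate $1/n$ is attainable, while no such method attains $n^{-1/2-\epsilon}$, however its positive scaling factor is learned. Finally, every exponent above $1/2$ is optimal for some smooth one-parameter class.

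## 1 INTRODUCTION

In [10], Grünwald associates with each model $H$ the distributions proportional to $\exp(-\beta\,\mathrm{ER}(\cdot|H))$, and learns $\beta$ from the data. The purpose is to make probabilistic inference work for almost arbitrary models, error functions and true distributions $P^*$. His rate theorem [10, Theorem 4] asserts that the excess error of maximum likelihood is then of order $1/n$. He leaves open whether MDL or Bayesian methods yield analogous results when the number of parameters is unbounded.

Behind this lie two questions. Which rates can be attained under every $P^*$, by any method? And is anything lost by insisting on a probabilistic method? We study both for bounded error functions and learners that output members of the class.

Our answer to the first question rests on a selection theorem. Given a subexponential target rate and countably many learners, a single learner attains the rate at every distribution at which one of them does (Theorem 2). No convexity, margin or complexity condition is needed, and the term of order $n^{-1/2}$ paid by hold-out selection disappears. This reduces distribution-dependent rates to minimax rates. It also yields necessary and sufficient conditions that mention only the entropy of the problem: Theorem 3, under compactness conditions, and Theorem 5, for finite sample spaces and rates such as $n^{-\alpha}$.

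The answer to the second question depends on where the prior is placed. If it is placed on the models, almost a factor $\sqrt n$ can be lost, whatever the prior and the positive scaling factor (Theorem 1). If it is placed on the distributions, then for compact classes and dominated families a suitable prior loses only logarithmic factors along the powers of two (Theorem 4). The class may be infinite-dimensional.

Sections 2 and 3 give notation and background. Section 4 defines the selection method and Section 5 the regularity conditions. The theorems are stated in Section 6 and discussed in Section 7. Their proofs are in the appendix.

## 2 PRELIMINARIES

The sample space $\Omega$ and the model class $\mathcal M$ are measurable spaces. Observations $z=(x,y)$ are i.i.d. according to a member of a nonempty family $\mathcal P$, often the family of all distributions. The error $\mathrm{ER}(z|H)$ is jointly measurable and lies in $[0,1]$. Other bounded error functions are brought into this range by an affine change. We write

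$$R_P(H)=E_P[\mathrm{ER}(Z|H)],\qquad h(P)=\inf_{H\in\mathcal M}R_P(H),\qquad e(P,H)=R_P(H)-h(P).$$

The concave function $h$ is the *generalized entropy* [12].

A *learner* $A$ consists of a Markov kernel $A_n$ from $\Omega^n$ to $\mathcal M$ for each $n$, so it may randomize. If $\hat H_n$ is its output, its *regret* is

$$\mathrm{Reg}_n(A,P)=E[e(P,\hat H_n)].$$

A *rate* is a nonincreasing sequence $r_n\in(0,1]$ with $r_n\to0$ and $n^{-1}\ln r_n\to0$. It is *moderate* if $r_n\le Kr_{2n}$ for some $K$ and all $n$.

Learner $A$ *attains $r$ at $P$* if $\sup_n\mathrm{Reg}_n(A,P)/r_n<\infty$. The rate is *attainable* on a family if one learner attains it at every member. It is *uniformly attainable* if, in addition, the supremum is bounded over the family.

For a prior $\Pi$ on $\mathcal P$, let

$$I_n(\Pi)=\inf_A\int\mathrm{Reg}_n(A,P)\,\Pi(dP).$$

With no data, this is the Jensen gap of the entropy:

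$$I_0(\Pi)=h(E_\Pi P)-E_\Pi h(P).$$

Under the conditions of Section 5, $I_n(\Pi)$ is the expected Jensen gap of the posterior after $n$ observations. A *Bayes learner* for $\Pi$ outputs a model that minimizes the expected error under the posterior predictive distribution. It may randomize among ties.

## 3 THE PROBLEM

**Codes on models.** For the 'simple' error functions of [10], which include the squared error, entropification gives the data the code length $\beta\,\mathrm{ER}(z^n|H)+n\ln Z(\beta)$. Here $\mathrm{ER}(z^n|H)$ is the total error and $Z$ does not depend on $H$. This leads to the following methods.

**Definition 1** *A learner is* code-based *if, for each $n$, one of the following holds.*

1. *There is a function $L_n:\mathcal M\to[0,\infty]$, independent of the data and somewhere finite, such that $\hat H_n$ minimizes $L_n(H)+\beta\,\mathrm{ER}(z^n|H)$ for some $\beta>0$.*
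2. *There is a prior $\pi_n$ on $\mathcal M$, independent of the data, such that $\hat H_n$ is drawn from a distribution with $\pi_n$-density $g(\mathrm{ER}(z^n|H))$ for some nonincreasing $g$.*

*Both $\beta$ and $g$ may depend on the data in any way.*

This covers maximum likelihood, two-part MDL and draws from tempered posteriors. The factor $\beta$ may be fixed, estimated, cross-validated or integrated out against an independent prior.

**Earlier work.** Grünwald and Langford [13] proved that MDL and Bayes can be inconsistent for entropified classes. Grünwald and van Ommen [14] observed the same in regression and proposed another way of learning $\beta$. Fast rates for such methods are known under central or Bernstein conditions [8]. Watanabe [20] gave an example without such a condition in which Bayes is slower than $1/n$.

Rates with distribution-dependent constants are now called *universal*. For binary classification they were characterized by Bousquet et al. [4] in the realizable case and by Hanneke and Moran [15] in the agnostic case. Attias et al. [2] studied realizable regression, where infinitely many rates occur. These works treat particular error functions by means of combinatorial trees, and allow predictions from outside the class. We know of no earlier characterization for general error functions.

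## 4 SELECTION BY REFUTATION

Two models whose risks differ by $1/n$ cannot in general be told apart with $n$ observations. We therefore do not compare the models that learners produce from the full sample. We test claims about their entire learning curves. A false claim fails at some fixed sample size, and this failure eventually becomes visible.

Fix a rate $r$ and countably many learners. Arrange them in a sequence $B^1,B^2,\dots$ in which each occurs infinitely often. *Claim $c$* is the statement

$$\mathrm{Reg}_m(B^c,P^*)\le c\,r_m\quad\text{for all }m.\tag{1}$$

**Definition 2 (Selector)** *Given $n$ observations, let $N$ be the largest integer in $[1,n]$ with*

$$2N^2\exp\left(-2\lfloor n/(N+1)\rfloor/N^2\right)\le r_n/n^2.\tag{2}$$

*Cut the sample into $\lfloor n/(N+1)\rfloor$ blocks of length $N+1$. For $c,m\le N$, train $B^c$ on the first $m$ observations of each block, and compute its error on the last one, averaged over its randomization. Let $\hat L(c,m)$ be the mean over the blocks, and put*

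$$T_c=\max_{m,c',m'\le N}\{\hat L(c,m)-\hat L(c',m')-c\,r_m\}.$$

*Draw $\xi$ uniformly from $[2/N,3/N]$. Take the least $c\le N$ with $T_c\le\xi$, and run $B^c$ on the whole sample. If $N$ or $c$ does not exist, run $B^1$.*

Adopting the first unrefuted hypothesis is a familiar device in testing; see Cover [5] and Dembo and Peres [6]. Yang [22] showed the value of comparing learners on a small training fraction. Wu and Santhanam [21] use countable decompositions for prediction with finitely many observable errors. What we add is that (1) can be tested for any bounded error function, although the regret itself is never observed.

## 5 REGULARITY CONDITIONS

Theorem 2 needs no further assumptions. Theorem 3 holds in either of the following settings, and Theorem 4 in the first.

**D (dominated)** The $\sigma$-algebra of $\Omega$ is countably generated. All members of $\mathcal P$ have densities with respect to one $\sigma$-finite measure $\mu$, and $\mathcal P$ is closed in total variation. The class $\mathcal M$ is a compact metric space on which each $R_P$ is continuous. We give $\mathcal P$ the total variation topology.

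**W (weak)** $\Omega$ and $\mathcal M$ are compact metric spaces, ER is continuous and $\mathcal P$ is weakly closed. We give $\mathcal P$ the weak topology. In this setting 'attainable' refers to *continuous* learners, whose output distribution is a weakly continuous function of the sample.

Setting **D** includes compactly parameterized continuous classes and Hölder balls. On a countable $\Omega$, it includes the family of all distributions together with any class whose error functions are closed under pointwise limits. Setting **W** allows all distributions on a compact $\Omega$.

In both settings $\mathcal P$ is a Polish space. A *portion* of a set $F\subseteq\mathcal P$ is a nonempty relatively open subset of $F$.

## 6 THEOREMS ON ATTAINABLE RATES

We begin by showing that no choice of code on the models is adequate.

**Theorem 1 (Codes on models are slow)** *Let $k\ge2$, $\Omega_x=\{1,\dots,2k\}$ and $H_\theta(x)=1/(1+e^{\theta-x})$ for $\theta\in[0,1]$. Let* ER *be the squared error. There is a $b>0$ such that the following hold with $\Omega_y=\{-b,b\}$.*

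1. *Rate $1/n$ is attainable on the family of all distributions.*
2. *For every code-based learner and every infinite set $S$ of sample sizes, there are $c>0$ and a distribution $P^*$, with a unique and interior optimal parameter, such that*
$$P^*\left(e(P^*,\hat H_n)\ge c\,n^{-k/(2k-1)}\right)\ge c\quad\text{for infinitely many }n\in S.$$

Regarded as a distribution on $\Omega_x\times\mathbf R$, this $P^*$ meets the hypotheses of [10, Theorem 4]. That theorem therefore needs an additional assumption. Its proof tacitly uses a nonsingular Hessian.

**Which rates are attainable.** The next theorem is the basis of our characterizations.

**Theorem 2 (Selection)** *Let $r$ be a rate. Suppose that one of the listed learners attains $r$ at $P^*$, and let $c^*$ be the least true claim. Then the selector $A$ satisfies*

$$\mathrm{Reg}_n(A,P^*)\le\mathrm{Reg}_n(B^{c^*},P^*)+r_n/n^2\quad\text{for all large }n.$$

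*Consequently, the following are equivalent for any family $\mathcal P$:*

1. *$r$ is attainable on $\mathcal P$;*
2. *$\mathcal P$ is a countable union of families on which $r$ is attainable;*
3. *$\mathcal P$ is a countable union of families on which $r$ is uniformly attainable.*

The families need not be closed, measurable or statistically distinguishable from one another.

**Example 1 [Networks and polynomial models]** Suppose that

$$\mathrm{ER}(z|H)=g(z)+\langle\phi(z),a_H\rangle,$$

where $\phi:\Omega\to\mathbf R^d$ is bounded and $\{a_H\}$ is compact and definable in an o-minimal structure, for instance semialgebraic. This covers ReLU and sigmoid networks with weights in a box, under squared error on a finite $\Omega$. It also covers errors that are polynomial in bounded data and in parameters from a box. Then $1/n$ is attainable on all distributions, with no convexity or identifiability assumption.

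To see this, use definable choice to select a minimizer $a(\nu)$ of $\langle\nu,a_H\rangle$ for each $\nu\in\mathbf R^d$. By $C^1$ cell decomposition [7, Chapters 6–7], $\mathbf R^d$ is a countable union of compact sets on which $a(\cdot)$ is Lipschitz. Suppose that $\nu=E_P\phi$ lies in one of them. Let $\tilde\nu$ be the point nearest to the sample mean of $\phi$ in a finite $n^{-1/2}$-net of that set. The model with vector $a(\tilde\nu)$ has excess error

$$\langle\nu,a(\tilde\nu)-a(\nu)\rangle\le\langle\nu-\tilde\nu,a(\tilde\nu)-a(\nu)\rangle\le C|\tilde\nu-\nu|^2.$$

Its expectation is uniformly $O(1/n)$, so Theorem 2 applies. This proves part 1 of Theorem 1.

We next identify the only obstacle to a rate.

**Definition 3** *A nonempty closed set $F\subseteq\mathcal P$ is an* $r$-core *if every portion $G$ of $F$ satisfies*

$$\sup_{n\ge1}\ \sup_{\Pi:\,\Pi(G)=1}I_n(\Pi)/r_n=\infty.$$

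**Theorem 3 (Characterization)** *Assume* **D** *or* **W**. *A rate $r$ is attainable on $\mathcal P$ if and only if $\mathcal P$ contains no $r$-core. If $F$ is an $r$-core, then each learner (each continuous learner, under* **W***) attains $r$ only on a meager subset of $F$.*

Cores play the part that infinite trees play in [4, 15]. They depend on $\mathcal M$ and ER only through $h$.

**Priors on distributions.** In contrast to Theorem 1, ordinary Bayesian inference over distributions loses little.

**Theorem 4 (One prior for all sample sizes)** *Assume* **D**. *Suppose that a learner $A$ satisfies $\mathrm{Reg}_n(A,P)\le C(P)r_n$ for all $n$ and all $P\in\mathcal P$, where $1\le C(P)<\infty$. Let $w_n>0$ and $\sum_nw_n=1$. Then there are a countably supported prior $\Pi$ on $\mathcal P$ and a Bayes learner $B$ for $\Pi$ such that*

$$\sum_n w_n\,\frac{\mathrm{Reg}_n(B,P)}{r_n}\le2\,C(P)\qquad\text{for every }P\in\mathcal P.\tag{3}$$

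*The posterior is defined almost surely under every $P\in\mathcal P$.*

Take $w_n$ proportional to $1/(n\ln^2(n+1))$, with an added term $1/(j+1)^2$ when $n=2^j$. Then (3) gives, at every $P\in\mathcal P$,

$$\mathrm{Reg}_n(B,P)=o(r_n\ln^2n)\ \text{ along }n=2^j,\qquad\frac1n\sum_{m=n}^{2n}\mathrm{Reg}_m(B,P)=o(r_n\ln^2n).$$

For a moderate rate, a Bayesian who updates only at powers of two thus has regret $o(r_n\ln^2n)$ along all sample sizes. The prior does not depend on $n$, the likelihood is not tempered, and $P$ need not be an atom of $\Pi$.

The closest earlier result is Ryabko's theorem that discrete Bayes mixtures are nearly minimax for cumulative logarithmic loss [17]. Classical complete class theorems [19] give limits of Bayes rules at a single sample size. Our proof draws on the idea that exact Bayes solutions are dense among admissible ones, which goes back to Arrow, Barankin and Blackwell [1].

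**Example 2 [Infinitely many parameters]** Let $\mathcal M$ be the 1-Lipschitz functions from $[0,1]$ to $[0,1]$, with squared error. Let $\mathcal P$ be all distributions with a density on $[0,1]^2$. Least squares attains $n^{-2/3}$ uniformly, by the standard bounds for convex classes [3]. Hence a fixed prior attains this rate in the sense of (3), even if the regression function is not Lipschitz and the noise depends arbitrarily on $x$.

**Finite sample spaces.** Here the characterization needs no posteriors. View distributions as vectors, with Euclidean norm $|\cdot|$. Define the *spread* of a finitely supported prior by

$$\sigma(\Pi)=\inf\left\{s>0:\ E_\Pi\exp(|P-Q|^2/s^2)\le2\text{ for some vector }Q\right\}.$$

Write $r(t)=r_{\lceil t\rceil}$ and $r(\infty)=0$.

**Theorem 5 (Entropy criterion)** *Let $\Omega$ be finite, let $\mathcal M$ and $\mathcal P$ be arbitrary, and let $r$ be moderate. Then $r$ is attainable on $\mathcal P$ if and only if $\mathcal P$ is a countable union of sets $F$, each with a constant $C_F$, such that*

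$$h(E_\Pi P)-E_\Pi h(P)\le C_F\,r\!\left(\sigma(\Pi)^{-2}\right)\tag{4}$$

*for every finitely supported prior $\Pi$ on $F$.*

In particular, $1/n$ is attainable exactly when, piece by piece, the Jensen gap of the entropy is at most a constant times the squared spread.

For binary classification only four optimal agnostic rates occur [15]. Our last theorem rules out such a list for general error functions, even smooth ones. It also shows that the selector has to be given its target rate.

**Theorem 6** *Let $\Omega=\{0,1\}$, and let $\mathcal P$ be all distributions. Each of the following holds for some class $\{H_\theta:\theta\in[0,1]\}$ whose errors are infinitely differentiable in $\theta$.*

1. *For any prescribed $\alpha>1/2$, rate $n^{-\alpha}$ is attainable and no rate $o(n^{-\alpha})$ is.*
2. *Rate $1/n$ is attainable on $\mathcal P$, and rate $n^{-2}$ is attainable on a certain countable family $\mathcal P_0$. Yet for every learner that attains $n^{-2}$ on $\mathcal P_0$, there is a distribution at which it attains no rate $n^{-1/2-\epsilon}$ with $\epsilon>0$.*

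## 7 HOW GENERAL IS THIS?

### 7.1 UNIONS OF CLASSES, AND RELIABILITY

Grünwald also asks that an inferred model be *reliable*, in that it assesses its own error correctly. This can be added to the above.

Let $\mathcal M=\bigcup_k\mathcal M_k$, and suppose that some countable subclass has the same entropy as $\mathcal M$. Empirical error minimization over the first $n$ members of that subclass has regret tending to 0. Suppose also that a moderate rate $r$ is attainable on $\mathcal P$ for each $\mathcal M_k$, and give the corresponding learners to the selector.

Train both methods on the first $\lfloor n/2\rfloor$ observations and evaluate their models on the rest. Keep the selector's model unless the other is better by more than $2n^{-1/4}$. Report the held-out error $\hat s$ of the model kept.

By Hoeffding's inequality, both evaluations are accurate to within $n^{-1/4}$, except with probability $4e^{-\sqrt n}$. On that event the final model is no worse than the selector's, and at most $4n^{-1/4}$ worse than the other. Hence, for every $P^*\in\mathcal P$:

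- the regret tends to 0;
- it is $O(r_n)$ whenever some $\mathcal M_k$ contains an optimal model;
- $E(\hat s-R_{P^*}(\hat H_n))^2\le1/n$, by adding the variances of the two evaluations.

These are the three guarantees sought in [10], now for an unbounded number of parameters.

### 7.2 LIMITATIONS

The constants depend on $P^*$, and Theorem 2 gives no bound on the time at which the selector settles. The selector prefers short descriptions of learners, but it is not a two-part code.

The prior in Theorem 4 is obtained nonconstructively and depends on the learning problem. Ties must be broken suitably. We do not know whether the logarithmic factor is needed, or whether the bound can hold at each $n$ for a Bayesian who updates after every observation.

For undominated families and discontinuous learners, we have only the characterization in Theorem 2. Unbounded error functions are not covered.

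## References

[1] K.J. Arrow, E.W. Barankin and D. Blackwell. Admissible points of convex sets. In *Contributions to the Theory of Games II*, 1953.

[2] I. Attias, S. Hanneke, A. Kalavasis, A. Karbasi and G. Velegkas. Universal rates for regression: separations between cut-off and absolute loss. *COLT*, 2024.

[3] P.L. Bartlett, O. Bousquet and S. Mendelson. Local Rademacher complexities. *Annals of Statistics*, 33, 2005.

[4] O. Bousquet, S. Hanneke, S. Moran, R. van Handel and A. Yehudayoff. A theory of universal learning. *STOC*, 2021.

[5] T.M. Cover. On determining the irrationality of the mean of a random variable. *Annals of Statistics*, 1, 1973.

[6] A. Dembo and Y. Peres. A topological criterion for hypothesis testing. *Annals of Statistics*, 22, 1994.

[7] L. van den Dries. *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.

[8] T. van Erven, P. Grünwald, N. Mehta, M. Reid and R. Williamson. Fast rates in statistical and online learning. *JMLR*, 16, 2015.

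[9] I. Ekeland. On the variational principle. *J. Math. Anal. Appl.*, 47, 1974.

[10] P. Grünwald. Viewing all models as 'probabilistic'. *COLT*, 1999.

[11] P. Grünwald. The e-posterior. *Phil. Trans. R. Soc. A*, 381, 2023.

[12] P. Grünwald and A.P. Dawid. Game theory, maximum entropy, minimum discrepancy and robust Bayesian decision theory. *Annals of Statistics*, 32, 2004.

[13] P. Grünwald and J. Langford. Suboptimal behavior of Bayes and MDL in classification under misspecification. *Machine Learning*, 66, 2007.

[14] P. Grünwald and T. van Ommen. Inconsistency of Bayesian inference for misspecified linear models, and a proposal for repairing it. *Bayesian Analysis*, 12, 2017.

[15] S. Hanneke and S. Moran. A theory of universal agnostic learning. arXiv:2601.20961, 2026.

[16] Ky Fan. Minimax theorems. *Proc. Natl. Acad. Sci. USA*, 39, 1953.

[17] D. Ryabko. Universality of Bayesian mixture predictors. *ALT*, 2017.

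[18] H. Strasser. *Mathematical Theory of Statistics*. De Gruyter, 1985.

[19] A. Wald. *Statistical Decision Functions*. Wiley, 1950.

[20] S. Watanabe. Asymptotic learning curve and renormalizable condition in statistical learning theory. *J. Phys. Conf. Ser.*, 233, 2010.

[21] C. Wu and N. Santhanam. Prediction with finitely many errors almost surely. *AISTATS*, 2021.

[22] Y. Yang. Comparing learning methods for classification. *Statistica Sinica*, 16, 2006.

## APPENDIX: PROOFS OF THEOREMS 1–6

We use three standard facts.

**Fact 1 (Minimax [16])** *Let $X$ be compact, Hausdorff and convex, and let $Y$ be convex. If $f:X\times Y\to\mathbf R$ is affine in each argument and continuous in the first, then $\min_x\sup_yf=\sup_y\min_xf$.*

**Fact 2 (Compactness of decision rules [18])** *Under* **D**, *the kernels from $\Omega^n$ to $\mathcal M$, identified up to $\mu^n$-null sets, form a compact convex set $\mathcal A_n$. The topology is generated by the maps*

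$$A_n\mapsto\iint p(z^n)f(H)\,A_n(dH|z^n)\,\mu^n(dz^n),\qquad p\in L^1(\mu^n),\ f\in C(\mathcal M).$$

*In particular, $\mathrm{Reg}_n(\cdot,P)$ is affine and continuous on $\mathcal A_n$.*

**Fact 3 (Ekeland [9])** *If $\Psi$ is continuous and bounded above on a nonempty complete metric space, there is a point $\lambda$ with $\Psi(\lambda')\le\Psi(\lambda)+d(\lambda,\lambda')$ for all $\lambda'$.*

### PROOF OF THEOREM 1

Part 1 was derived from Theorem 2 in Example 1. We prove part 2.

**Step 1: a flat minimum at every point.** Put $u=e^\theta$ and $q(u)=\prod_x(e^x+u)$. Let $X$ be uniform and $E[Y|X=x]=m_x$. Then

$$R(\theta)=b^2+V(u)-\frac1k\sum_x\frac{m_xe^x}{e^x+u},\qquad V(u)=E[H_\theta(X)^2].$$

By partial fractions, as $(m_x)$ ranges over $\mathbf R^{2k}$, the last term ranges over all $p(u)/q(u)$ with $\deg p<2k$.

For $\tau\in[1/4,3/4]$, let $p_\tau$ be the Taylor polynomial of $-qV$ at $e^\tau$ of degree $2k-1$. Choose

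$$p=p_\tau+\Lambda\left((u-e^\tau)^{2k}-q\right),$$

which has degree less than $2k$. Then

$$R(\theta)-R(\tau)=\Lambda(u-e^\tau)^{2k}/q(u)+O(|u-e^\tau|^{2k}),$$

where the implied constant does not depend on $\tau$ or $\Lambda$. For a large fixed $\Lambda$, there are therefore $c_0,C_0>0$ with

$$c_0|\theta-\tau|^{2k}\le R(\theta)-R(\tau)\le C_0|\theta-\tau|^{2k}\qquad(\theta\in[0,1]).\tag{5}$$

The $m_x$ are bounded uniformly in $\tau$. Take $b$ larger than this bound. This defines distributions $P_\tau$ under which $Y$ is nondegenerate given $X$.

**Step 2: choice of $\tau$.** Put $\delta=\delta_n=n^{-1/(4k-2)}$, so that $\delta n^{-1/2}=\delta^{2k}=n^{-k/(2k-1)}$. We consider only $n$ with $4\delta<1/4$.

Let $J(t)=(t-\delta,t+\delta)$. Define $W_n(t)=\sup_{J(t)}e^{-L_n}$ in case 1 of Definition 1, and $W_n(t)=\pi_n(J(t))$ in case 2. Both functions are lower semicontinuous, hence measurable. Let

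$$E_n=\{t\in[1/4,3/4]:\ W_n(t)\le W_n(t+3s\delta)\text{ for some }s\in\{-1,1\}\}.$$

Of any two points of $[1/4,3/4]$ at distance $3\delta$, at least one lies in $E_n$. So $E_n$ has Lebesgue measure at least $1/4-3\delta/2$. By Fatou's lemma, some $\tau$ lies in $E_n$ for infinitely many $n\in S$. Pass to a subsequence on which the sign $s$ is constant, and put $P^*=P_\tau$.

**Step 3: the data prefer the neighboring interval.** Let $\hat R_n$ be the average error and $D_n=\hat R_n-R$. For $|\theta-\tau|\le4\delta$,

$$\hat R_n(\theta)-\hat R_n(\tau)=[R(\theta)-R(\tau)]+(\theta-\tau)D_n'(\tau)+O(\delta^2\sup|D_n''|).$$

The first term lies in $[0,C_1\delta^{2k}]$ for a constant $C_1$. Since $\Omega$ is finite, the last is $O_P(\delta^2n^{-1/2})=o_P(\delta^{2k})$. Also, $\sqrt nD_n'(\tau)$ tends to a centered normal distribution with positive variance.

Hence, for large $n$ and with probability bounded away from 0, we have $s\sqrt nD_n'(\tau)\le-(C_1+2)$ and all remainders are at most $\delta^{2k}/2$ in absolute value. For $\theta\in J(\tau)$ and $\theta'\in J(\tau+3s\delta)$ we have $s(\theta'-\theta)\ge\delta$. So on this event

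$$\hat R_n(\theta')\le\hat R_n(\theta)-\delta^{2k}.$$

Recall that $W_n(\tau+3s\delta)\ge W_n(\tau)$. In case 1, it follows that no point of $J(\tau)$ minimizes the criterion, for any $\beta>0$. In case 2, $J(\tau)$ receives no more mass than the disjoint interval $J(\tau+3s\delta)$, hence at most $1/2$.

In both cases the output lies outside $J(\tau)$ with probability bounded away from 0. By (5), its excess error is then at least $c_0\delta^{2k}$. □

### PROOF OF THEOREM 2

Since $r$ is subexponential, each fixed $N$ satisfies (2) for all large $n$. Thus $N\to\infty$.

The estimate $\hat L(c,m)$ is an average of i.i.d. variables in $[0,1]$ with mean

$$L(c,m)=h(P^*)+\mathrm{Reg}_m(B^c,P^*).$$

By Hoeffding's inequality and (2), all $N^2$ estimates are within $1/N$ of their means, except with probability $r_n/n^2$. We work on this event.

A true claim exists, because a learner that attains $r$ occurs infinitely often in the list. For the least true claim $c^*$ and all $m,c',m'$,

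$$L(c^*,m)\le h(P^*)+c^*r_m\le L(c',m')+c^*r_m.$$

Hence $T_{c^*}\le2/N\le\xi$ once $N\ge c^*$.

Now let $c<c^*$. Claim $c$ is false, so there are $m$ and $\gamma>0$ with $L(c,m)\ge h(P^*)+cr_m+2\gamma$. Choose $m'$ with $c^*r_{m'}\le\gamma$. Then

$$L(c,m)-L(c^*,m')-cr_m\ge\gamma.$$

As soon as $N\ge\max(m,m',c^*)$ and $N>5/\gamma$, we get $T_c\ge\gamma-2/N>\xi$.

There are only finitely many such $c$. So for all large $n$ the selector runs $B^{c^*}$, except with probability $r_n/n^2$. Since $0\le e\le1$, the regret bound follows.

This proves that 2 implies 1. Clearly 3 implies 2. Finally, if $A$ attains $r$ on $\mathcal P$, the families

$$\{P\in\mathcal P:\ \mathrm{Reg}_n(A,P)\le Cr_n\text{ for all }n\},\qquad C=1,2,\dots,\tag{6}$$

cover $\mathcal P$, so 1 implies 3. □

Under **W**, the selector is continuous if the listed learners are. Indeed, each $T_c$ is then a continuous function of the sample. Since $\xi$ has a density, so is the probability of selecting $c$. The equivalences therefore also hold for continuous learners.

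### PROOF OF THEOREM 3

**Lemma 7** *Let $G\subseteq\mathcal P$, and under* **W** *let $G$ be compact. If $I_n(\Pi)\le Cr_n$ for all $n$ and all priors on $G$, then $r$ is uniformly attainable on $G$.*

**Proof** Under **D**, apply Fact 1 to $\mathcal A_n$ and the finitely supported priors on $G$.

Under **W**, the regret of a continuous learner is weakly continuous in $P$, and the priors on $G$ form a compact convex set. Fact 1, applied to the negative of the average regret, gives

$$\inf_{A\text{ continuous}}\ \max_{P\in G}\mathrm{Reg}_n(A,P)=\max_\Pi\ \inf_{A\text{ continuous}}\int\mathrm{Reg}_n(A,P)\,\Pi(dP).$$

The inner infimum on the right equals $I_n(\Pi)$. To see this, round the output of any learner to a finite net of $\mathcal M$, at arbitrarily small cost. The result is a measurable map from $\Omega^n$ to a finite simplex. It can be approximated by continuous maps into that simplex in $L^1(\int P^n\,d\Pi)$, and the average regret changes by at most the $L^1$ distance.

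So for each $n$ some continuous rule has regret at most $(C+1)r_n$ on $G$. □

**A core prevents the rate.** The map $P\mapsto\mathrm{Reg}_n(A,P)$ is continuous. Under **D** it is $(n+2)$-Lipschitz in total variation, and under **W** continuity was noted above. Hence the sets (6) are closed.

If one of them contained a portion $G$ of an $r$-core $F$, every prior on $G$ would satisfy $I_n(\Pi)\le Cr_n$, contrary to Definition 3. So $A$ attains $r$ only on a meager subset of $F$. By Baire's theorem, this is not all of $F$.

**There is no other obstacle.** Suppose there is no $r$-core. Let $O$ be the union of all open subsets of $\mathcal P$ on which $r$ is attainable. Countably many of them cover $O$, so $r$ is attainable on $O$ by Theorem 2.

Suppose that $F=\mathcal P\setminus O$ is nonempty. It is closed and is not a core. So there is an open $U$ meeting $F$ such that $I_n(\Pi)/r_n$ is bounded over $n$ and over priors on $F\cap U$. By shrinking $U$, we may assume the same of $F\cap\overline U$.

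By Lemma 7, $r$ is attainable on $F\cap\overline U$. By Theorem 2 it is attainable on $O\cup(F\cap\overline U)$, which contains $U$. Thus $U\subseteq O$, a contradiction. □

### PROOF OF THEOREM 4

Put

$$g_n(B_n,P)=\frac{w_n\,\mathrm{Reg}_n(B,P)}{C(P)\,r_n}\in[0,w_n/r_n].$$

Let $\ell^1(\mathcal P)$ be the Banach space of summable families indexed by $\mathcal P$. Each of its elements has countable support. For $\lambda\ge0$ in this space and $B$ in the compact convex set $\mathcal A=\prod_n\mathcal A_n$, define

$$G(B,\lambda)=\sum_n\sum_P\lambda_P\,g_n(B_n,P),\qquad\Phi(\lambda)=\sum_n\min_{B_n\in\mathcal A_n}\sum_P\lambda_P\,g_n(B_n,P).$$

Each inner sum is affine and continuous in $B_n$, by Fact 2 and uniform convergence. Hence $G(\cdot,\lambda)$ is lower semicontinuous and has minimum $\Phi(\lambda)$.

The $n$-th term of $\Phi$ is Lipschitz in $\lambda$. Comparison with the given learner $A$ shows that it lies in $[0,w_n\|\lambda\|]$. Therefore $\Phi$ is continuous and $\Phi(\lambda)\le\|\lambda\|$.

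**Choice of the prior.** Fix $\lambda^0\ge0$ whose support is a countable dense subset of $\mathcal P$. Apply Fact 3 to $\Phi(\lambda)-\|\lambda\|$ on the closed set $\{\lambda\ge\lambda^0\}$. We obtain $\lambda\ge\lambda^0$ such that

$$\Phi(\lambda+t\nu)\le\Phi(\lambda)+2t\tag{7}$$

for every $t>0$ and every finitely supported prior $\nu$. Let $\Pi(\{P\})$ be proportional to $\lambda_P/C(P)$.

Let $\mathcal B$ be the set of minimizers of $G(\cdot,\lambda)$. A learner lies in $\mathcal B$ exactly when it minimizes the $\Pi$-average regret for every $n$. So $\mathcal B$ is compact and convex. Its members minimize the posterior expected error for $\mu^n$-almost every sample with positive marginal density.

Each $P^n$ with $P\in\mathcal P$ is a total variation limit of measures $Q^n$ with $\Pi(\{Q\})>0$. It is therefore absolutely continuous with respect to the marginal distribution of the sample. Thus the posterior is defined $P^n$-almost surely, and the members of $\mathcal B$ are Bayes learners.

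**Choice of the learner.** Fix a finitely supported prior $\nu$, and let $B^t$ minimize $G(\cdot,\lambda+t\nu)$. By (7),

$$G(B^t,\lambda)+t\,G(B^t,\nu)\le\Phi(\lambda)+2t.$$

Since $G(B^t,\lambda)\ge\Phi(\lambda)$ and $G\ge0$, this gives

$$G(B^t,\nu)\le2,\qquad G(B^t,\lambda)\le\Phi(\lambda)+2t.$$

By lower semicontinuity, any cluster point $B$ of $B^t$ as $t\to0$ lies in $\mathcal B$ and satisfies $G(B,\nu)\le2$.

Such a $B$ exists for each $\nu$. Fix $N$, and apply Fact 1 to $\mathcal B$, the finitely supported priors, and the first $N$ terms of $G$. It shows that

$$\mathcal B_N=\Big\{B\in\mathcal B:\ \sum_{n\le N}g_n(B_n,P)\le2\text{ for all }P\in\mathcal P\Big\}$$

is nonempty. These sets are compact and decreasing. Any learner in their intersection satisfies (3). □

### PROOF OF THEOREM 5

Let $d=|\Omega|$, and let $\mathcal C\subseteq[0,1]^d$ be the closed convex hull of the error vectors of the models. For $a\in\mathcal C$, put $e(P,a)=\langle P,a\rangle-h(P)\ge0$. Then $I_0(\Pi)=\min_{a\in\mathcal C}E_\Pi e(P,a)$.

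Moderateness gives, with $\kappa=\log_2K$,

$$r(t/\lambda)\le K\lambda^\kappa r(t)\qquad(t>0,\ \lambda\ge1).\tag{8}$$

**Sufficiency.** By Theorem 2 it is enough to treat one set $F$ satisfying (4). We use a weighted minimax rule, as in [11].

Fix a sample with empirical distribution $\hat P$, and put $W(P)=\exp(n|P-\hat P|^2/d)$. For a finitely supported prior $\Pi$ on $F$, let $w=E_\Pi W\ge1$ and $\lambda=\max(1,\log_2w)$. Jensen's inequality gives $E_\Pi W^{1/\lambda}\le2$, so $\sigma(\Pi)^2\le\lambda d/n$. By (4) and (8),

$$I_0(\Pi)\le C_FK(\lambda d)^\kappa r_n\le C'r_n\,E_\Pi W,$$

where $C'$ depends only on $C_F$, $K$ and $d$.

Apply Fact 1 to $E_\Pi[e(P,a)-C'r_nW(P)]$. It yields $a\in\mathcal C$ with $e(P,a)\le C'r_nW(P)$ for all $P\in F$. The learner draws its output from a finite mixture of models whose error vector is within $r_n$ of $a$ in each coordinate.

By Hoeffding's inequality, $E\exp(n(\hat P(z)-P(z))^2)\le3$ for each $z$. By convexity, $W(P)$ then has expectation at most 3 under $P^n$. So the regret is at most $(3C'+1)r_n$ on $F$.

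**Necessity.** Suppose that $A$ attains $r$ on $\mathcal P$. For $S\subseteq\Omega$ and an integer $C\ge1$, let $\Delta$ be the compact convex set of distributions on $S$ that give each point of $S$ mass at least $1/C$. Let $F$ be the intersection of $\Delta$ with the set (6). These countably many sets $F$ cover $\mathcal P$.

Let $\Pi$ be a finitely supported prior on $F$. If $\sigma(\Pi)=0$, it is a point mass and (4) is trivial. Otherwise put $s=2\sigma(\Pi)$, and take $Q$ with $E_\Pi\exp(|P-Q|^2/s^2)\le2$. Projecting $Q$ onto $\Delta$ does not increase these distances, so we may assume $Q\in\Delta$.

Let $n=\lfloor1/(2Cs^2)\rfloor$. If $n=0$, then $r(\sigma(\Pi)^{-2})\ge r_{8C}$, and (4) follows from $I_0\le1$. So let $n\ge1$.

The event $T=\{z^n\in S^n:|\hat P-Q|^2\le2/n\}$ has $Q^n(T)\ge1/2$, by Markov's inequality. On $T$, for every $P\in F$,

$$\ln\frac{Q^n(z^n)}{P^n(z^n)}\le n\,\mathrm{KL}(\hat P\|P)\le nC|\hat P-P|^2\le4C+\frac{|P-Q|^2}{s^2}.$$

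Let $a\in\mathcal C$ be the mean error vector of the output of $A$ when the sample is drawn from $Q^n(\cdot|T)$. Since excess errors are nonnegative, a change of measure gives

$$e(P,a)\le2e^{4C}\exp(|P-Q|^2/s^2)\,Cr_n.$$

Averaging over $\Pi$ yields $I_0(\Pi)\le4Ce^{4C}r_n$. Since $n\ge\sigma(\Pi)^{-2}/(16C)$, inequality (8) gives (4). □

### PROOF OF THEOREM 6

**The construction.** Identify a distribution with $p=P(\{1\})$. Choose lengths with $\ell_0=1/4$ and $\ell_{j+1}\le\ell_j/8$. Let $J_\emptyset=[1/4,1/2]$. For a binary string $v$ of length $j$, let $J_{v0}$ and $J_{v1}$ be the leftmost and rightmost closed subinterv of $J_v$ of length $\ell_{j+1}$. These intervals define a Cantor set $F$. Choose a point $t_v$ in the gap between $J_{v0}$ and $J_{v1}$.

Index the gaps of the middle-thirds Cantor set by binary strings in the same way. Let $\psi_v:[0,1]\to[0,1]$ be a rescaled copy of a fixed smooth step, equal to 0 to the left of gap $v$ and 1 to its right. Take weights $\omega_j>0$ with $\sum_j\omega_jC^j<\infty$ for every $C$, and define

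$$\mathrm{ER}(z|H_\theta)=\sum_v\omega_{|v|}(t_v-z)\psi_v(\theta).$$

This series and all its termwise derivatives converge uniformly.

The $t_v$ are ordered like the middle-thirds gaps. So for each $p$ there is a $\theta(p)$ with $\psi_v(\theta(p))=\mathbf 1[t_v<p]$ for all $v$. This parameter is optimal, and

$$e(p,H_\theta)=\sum_v\omega_{|v|}\,|p-t_v|\,\big|\psi_v(\theta)-\mathbf 1[t_v<p]\big|.\tag{9}$$

Each component of the complement of $F$ contains at most one $t_v$. So countably many constant learners provide zero regret off $F$. By Theorem 2, upper bounds need only be proved on $F$.

For $p,p'\in[1/4,1/2]$ we will use

$$\mathrm{KL}(p'\|p)\le\chi^2(p'\|p)\le\tfrac{16}3(p'-p)^2.\tag{10}$$

**Part 1.** Take $\ell_j=8^{-j^2}/4$ and $\omega_j=\ell_j^{2\alpha-1}$, and let $t_v$ be the midpoint of $J_v$.

Suppose that $p,q\in F$ lie in different children of $J_v$, where $|v|=j$. Then $|p-q|\ge\ell_j/2$, and (9) gives

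$$e(p,H_{\theta(q)})\le\ell_j\sum_{i\ge j}2^{i-j}\omega_i\le C|p-q|^{2\alpha}.$$

Let $q$ be a point of $F$ nearest to the observed frequency $\hat p$. Then $|p-q|\le2|p-\hat p|$, so the regret is $O(n^{-\alpha})$.

For every large $j$, a given portion of $F$ contains both endpoints of some $J_v$ with $|v|=j$. Let $\Pi$ be uniform on them, and let $n=\lfloor\ell_j^{-2}/16\rfloor$. By (10) and Pinsker's inequality, the two sample distributions are within $1/2$ in total variation. Keeping only the term $v$ in (9), we get

$$I_n(\Pi)\ge\omega_j\ell_j/8\ge c\,n^{-\alpha}.$$

So $F$ is an $r$-core for every rate $r=o(n^{-\alpha})$, and Theorem 3 applies.

**Part 2.** Take $\ell_{j+1}=\ell_j^3$, $\omega_j=4^{-j^2}$ and $t_v=\min J_v+2\ell_{j+1}$.

Given $n$, let $j$ be least with $\ell_j\le n^{-1/3}$. Distinct intervals of level $j$ are more than $n^{-1/3}/2$ apart. So for $p\in F$, the interval $J_v$ of level $j$ nearest to $\hat p$ contains $p$, except with probability $2\exp(-n^{1/3}/8)$. Output $\theta(q)$ with $q=\min J_{v1}$. If $p\in J_v$, every $t_u$ between $p$ and $q$ is within $2\ell_{j+1}\le2/n$ of $p$. By (9), the regret is $O(1/n)$.

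Let $\mathcal P_0$ be the set of left endpoints of the intervals $J_v$. It is countable, so $n^{-2}$ is attainable on it by Theorem 2.

Suppose that a learner with output $\hat\theta$ attains $n^{-2}$ on $\mathcal P_0$, and fix $p\in\mathcal P_0$. For every large $j$ we have $p=\min J_v$ for some $v$ of length $j$. At sample size $n_j=\ell_j^{-2}$, equation (9) gives

$$2\omega_j\ell_j^3\,E_p\psi_v(\hat\theta)\le C\ell_j^4,$$

so $E_p\psi_v(\hat\theta)\to0$. By the Cauchy–Schwarz inequality and (10),

$$\left(E_{p'}\psi_v(\hat\theta)\right)^2\le e^{16/3}\,E_p\psi_v(\hat\theta)\qquad\text{for all }p'\in J_{v1}.$$

Also $p'-t_v\ge\ell_j/2$ for these $p'$. Hence, for large $j$, the regret at sample size $n_j$ is at least $\omega_j\ell_j/4$ throughout $J_{v1}$.

The left endpoint of $J_{v1}$ is again in $\mathcal P_0$, so we can repeat the argument inside $J_{v1}$ at a deeper level. The resulting nested intervals have a common point. At that point the regret is at least $\omega_j\ell_j/4=n_j^{-1/2-o(1)}$ for infinitely many $j$. □
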